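# Distributed MIS for Rational Agents with Private Outputs: A Threshold at Degree Five on Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Salevemula and Pai study the Maximal Independent Set (MIS) problem in the LOCAL model when every node is a rational agent that wants to join the set. Their model lets each node observe the irrevocable outputs of its neighbors. We ask what this visibility is worth.

We consider algorithms with private outputs, point-to-point messages, private randomness and no cryptographic setup. We require an $\varepsilon$-Nash equilibrium on every tree with at most $n$ nodes and degree at most $\Delta$. An algorithm may fail with probability $\varepsilon$, but may never select two adjacent nodes. For all $\varepsilon$ below an absolute constant, we show that the optimal round complexity is
$$\Theta\big(\min\{\log n,\ \log^* n+\log(1/\varepsilon)\}\big)\ \text{ for }\Delta\in\{2,3,4\},\qquad \Theta(\log n)\ \text{ for }\Delta\ge5 .$$
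Thus, for a small constant $\varepsilon>0$, the complexity jumps from $\Theta(\log^* n)$ to $\Theta(\log n)$ between degrees four and five.

The lower bounds come from a rigidity phenomenon. When $\varepsilon=0$, the behavior of an algorithm on single edges determines the inclusion probability of every node in every tree. With visible outputs and unforgeable identifiers the threshold disappears: on all graphs of constant degree, $O(\log^* n)$ rounds suffice for constant $\varepsilon>0$, and $O(\log\log n)$ rounds suffice for $\varepsilon=0$.

## 1 Introduction

For obedient nodes, it hardly matters whether outputs are visible, since a node can send its output to its neighbors in one round. For rational nodes, a message is a poor substitute. A node can tell one neighbor that it has joined the MIS, wait for that neighbor to leave, and meanwhile keep competing with another.

Salevemula and Pai [SP25] exclude this behavior by assuming that outputs are visible to neighbors, and they regard the assumption as necessary. Their utility function still makes sense without it, if we evaluate it on the true outputs. This leads to our question.

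> Can rational agents compute an MIS when they cannot see each other's outputs, and how many rounds does that take?

We answer the question on trees, up to constant factors.

**Challenges for Computing MIS with Private Outputs.** In the first algorithm of [SP25], neighbors repeatedly play rock-paper-scissors, and a node joins when it wins all of its games in the same iteration. On a single edge, each endpoint joins with probability $1/2$. On a three-node path, an iteration selects the middle node with probability $1/9$ and eliminates it with probability $5/9$. It therefore joins with probability $1/6$.

Now replace visible outputs by messages. The middle node can pose as a leaf on each edge separately, and actually output $1$ only if it wins both contests. It then joins with probability $1/4$, at no risk.

This deviation is available against every algorithm. We show that it leaves essentially one option on trees: the payoffs must look as if each edge were contested exactly once, with the loser waiting to learn whether the winner joins. Such waiting creates chains of dependence, and the degree determines how far their influence reaches.

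**Our Contributions.** We call an algorithm *$\varepsilon$-resilient* if it is an $\varepsilon$-Nash equilibrium on every instance, never selects adjacent nodes, and outputs an MIS with probability at least $1-\varepsilon$. Nodes know their neighbors' identifiers and an upper bound $n$ on the size of the network. They have no shared randomness or keys.

- **An algorithm (Section 3).** With private outputs, there is a $0$-resilient algorithm for all trees that runs in $O(\log n)$ rounds. On trees of degree at most four, a truncated version is $\varepsilon$-resilient and runs in $O(\log^* n+\log(1/\varepsilon))$ rounds.
- **Payoff equivalence (Section 4.1).** With private outputs, every $0$-resilient algorithm for trees has the same inclusion probabilities as the kernel of an independent random orientation. The recursion behind this holds up to a small error when $\varepsilon>0$.
- **Matching lower bounds (Sections 4.2 and 4.3).** With private outputs, $0$-resilient algorithms need $\Omega(\log n)$ rounds already on paths. On trees of maximum degree five, this holds even for a small constant $\varepsilon>0$. Obedient nodes solve both cases in $O(\log^* n)$ rounds.
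- **The value of visibility (Section 5).** With visible outputs, there is an $\varepsilon$-resilient algorithm for all graphs of constant degree that runs in $O(\min\{\log\log n,\ \log^* n+\log(1/\varepsilon)\})$ rounds. Hence neither lower bound holds when outputs are visible.

## 2 The LOCAL Model with Rational Agents and Private Outputs

Fix $n$, and fix $N$ with $n\le N\le n^{O(1)}$. An *instance* is a graph with at most $n$ nodes, which carry distinct identifiers from $[N]$. We identify nodes with their identifiers. Let $\mathcal T(n,\Delta)$ be the class of instances that are trees of maximum degree at most $\Delta$. We write $\Gamma(v)$ for the set of neighbors of $v$.

The input of a node is its own identifier and those of its neighbors. Each node also has an independent random tape. An algorithm may depend on $n,N,\Delta$ and $\varepsilon$. As in [SP25], it is a *strategy algorithm*: it prescribes an action in every situation, including those caused by deviations.

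Rounds are synchronous. In each round, based on what it learned in earlier rounds, a node may send a different finite string, or nothing, to each neighbor. It may also irrevocably output $1$ (join), $0$ (stay out) or $\bot$ (abort). After that round it is silent.

**Definition 2.1 (Visible and private outputs).** Outputs are *visible* if the neighbors of a node learn its output at the end of the round in which it is made. They are *private* if nodes learn only the messages they receive.

We use the utility function of [SP25], with the value of joining normalized to $1$. If some node never outputs, all utilities are $0$. Otherwise the utility of $v$ is given by the first applicable line of
$$
\begin{cases}
0 & \text{if $v$ or a neighbor outputs $\bot$},\\
0 & \text{if $v$ outputs $0$ and some neighbor outputs $1$},\\
1 & \text{if $v$ outputs $1$ and all neighbors output $0$},\\
-\infty & \text{otherwise.}
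\end{cases}
$$
We say that $v$ *wins* if its utility is $1$. An execution is *honest* if all nodes follow the algorithm. Let $w_G(v)$ be the probability that $v$ wins in the honest execution on $G$.

**Definition 2.2 ($\varepsilon$-resilient algorithm).** Let $0\le\varepsilon<1$. An algorithm is *$\varepsilon$-resilient* on a class of instances if the following hold on each instance.

1. **Equilibrium:** No node can raise its expected utility by more than $\varepsilon$ by deviating alone.
2. **Safety:** In the honest execution, almost surely no two adjacent nodes both output $1$.
3. **Correctness:** In the honest execution, with probability at least $1-\varepsilon$, all nodes output $0$ or $1$ and those that output $1$ form an MIS.

It *runs in $R$ rounds* if, on each instance, all nodes of the honest execution output by round $R$ with probability at least $1-1/n$. We read $\log(1/0)$ as $\infty$.

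**Intuition for our modeling choices.** As in [SP25], each instance defines its own game, so a deviation may depend on the instance. Nash equilibrium is weaker than the belief-independent sequential equilibrium used there. This strengthens our lower bounds. For our algorithms we claim only Definition 2.2, together with a positive inclusion probability at the start of the execution.

The penalty $-\infty$ does not drive the results. Neither the honest executions of our algorithms nor the deviations in our lower bounds incur it, so any nonpositive value would do.

### 2.1 Related Work

The closest work is [SP25], which gives $O(\log n)$-round algorithms for constant degree and, with signatures, for all graphs. Earlier, Collet, Fraigniaud and Penna [CFP16] proved that trembling-hand perfect equilibria exist for greedily constructible labeling problems. In their games, nearby labels are observed.

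Hirvonen and Ranjbaran [HR24] design local mechanisms with payments. Their model of strategic execution also makes outcomes visible to neighbors. They generate unbiasable edge coins by simultaneous exchange, as [SP25] does and as we do. They also rule out a class of algorithms that rely on relayed information, and ask whether truthfulness can have a cost in locality. Our lower bounds exhibit such a cost in a setting without payments.

Abraham, Dolev and Halpern [ADH13] study leader election with rational agents. Afek, Rafaeli and Sulamy [ARS17] obtain impossibility results from agents that pose as several nodes, and our deviations are of a related kind.

Kernels of directed graphs go back to von Neumann and Morgenstern [vNM44]. In an acyclic graph, the kernel is the set of losing positions of a token-moving game. Holroyd and Martin [HM19] study this game on Galton–Watson trees. For Binomial$(k,p)$ offspring, they state that draws occur exactly when $p>(k+1)^{k-1}/k^k$. This bound is $16/27$ for $k=3$ and $125/256$ for $k=4$, so the location of our threshold is the one predicted by their game at $p=1/2$. Our contribution is that incentives force every algorithm to follow this recursion, and that this determines the round complexity.

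We borrow two proof techniques. The change of variables in Lemma 3.5 is the potential method from correlation decay, with the potential used for the hard-core model [LLY13]. The upper bound in Lemma 4.2 follows the idea behind parallel repetition of single-prover interactive proofs [Gol99].

## 3 A Strategy Algorithm for Trees with Private Outputs

Suppose that on every edge of a tree one endpoint *beats* the other. The nodes that beat $v$ are its *superiors*. Since a tree has no cycles, there is a unique set $K$ such that $v\in K$ exactly when no superior of $v$ is in $K$. This set is the *kernel*, and it is an MIS.

**Kernel Algorithm Overview.** The algorithm has a parameter $t\in\{1,2,\dots\}\cup\{\infty\}$. It orients each edge once, spends $t$ rounds computing the kernel, and finishes with a classical algorithm. All nodes start in the state Undecided.

> **Algorithm 1: Kernel algorithm for node $v$**
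>
> **Orientation (one round).** Send an independent uniform bit to each neighbor. Read a missing or malformed bit as $0$. If the two bits on an edge agree, the smaller identifier beats the larger. Otherwise the larger beats the smaller.
>
> **Steps $1,\dots,t$ (one round each).** Consider only announcements made by superiors in earlier steps.
> - If some superior has announced In, become Out, announce this to all neighbors, and output $0$.
> - Otherwise, if every superior has announced Out, become In, announce this to all neighbors, and output $1$.
>
> **Cleanup (if $t<\infty$).** If a superior announced In at step $t$, announce Out and output $0$. The remaining nodes run the deterministic algorithm of Lemma A.1 on the subgraph they induce. A node that cannot complete it because of a deviation outputs $\bot$.

### 3.1 Resilience of the Kernel Algorithm

**Theorem 3.1.** *With private outputs, Algorithm 1 has the following guarantees.*

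1. *For $t=\infty$ and any $\Delta$, it is $0$-resilient on $\mathcal T(n,\Delta)$ and runs in $O(\log n)$ rounds.*
2. *For $\varepsilon>0$ and a suitable $t=O(1+\log(1/\varepsilon))$, it is $\varepsilon$-resilient on $\mathcal T(n,4)$ and runs in $O(\log^* n+\log(1/\varepsilon))$ rounds.*

*In both cases the honest execution always outputs an MIS, and each node $v$ joins with probability at least $2^{-\deg v}$.*

The proof consists of four lemmas. Lemmas 3.2 and 3.3 address correctness and incentives. Lemmas 3.4 and 3.5 bound how long nodes stay undecided.

**Lemma 3.2 (Correctness).** *The honest execution outputs an MIS, and $v$ joins with probability at least $2^{-\deg v}$.*

*Proof.* All superiors of an In node are Out, so the In nodes are independent. Every Out node has an In neighbor. If $t=\infty$, all nodes eventually decide, because the orientation is acyclic.

Let $t<\infty$. A node that takes part in the deterministic algorithm has no In superior. It is not the superior of an In node either, since it is not Out. So it has no In neighbor, and the cleanup extends the In nodes to an MIS.

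Finally, $v$ joins whenever it beats all of its neighbors. ∎

**Lemma 3.3 (Equilibrium).** *A node $v$ gains from deviating at most the probability that it is Undecided after step $t$ of the honest execution. For $t=\infty$, it gains nothing.*

*Proof.* Node $v$ sends its bits before receiving any, so the orientation is uniformly distributed whatever $v$ does. Let $E$ be the set of orientations for which some superior of $v$ becomes In during steps $1,\dots,t$ of the honest execution.

A superior $u$ of $v$ ignores $v$ during these steps. Moreover, $u$ is the only neighbor of $v$ in its component of $T-v$. So the states in that component do not depend on anything $v$ does after the first round. On $E$, a neighbor of $v$ therefore outputs $1$ under every deviation, and every deviation earns at most $1-\Pr[E]$.

Outside $E$, an honest $v$ is either In or Undecided after step $t$. It wins if it is In, and its utility is never negative. ∎

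### 3.2 The Kernel Algorithm under No Deviations

**Lemma 3.4 (Termination).** *With $t=\infty$, all nodes decide by step $\lceil3\log_2 n\rceil$ with probability at least $1-1/n$.*

*Proof.* A node that is Undecided after step $s\ge1$ has a superior that is Undecided after step $s-1$. It is therefore the end of a consistently oriented path with $s$ edges. A tree has at most $n^2$ ordered paths, and each one with $s$ edges is oriented in this way with probability $2^{-s}$. ∎

**Lemma 3.5 (Decay for degree at most four).** *Let $\rho=\sqrt{24/25}$. In a tree of maximum degree at most four, each node is Undecided after step $s+1$ with probability at most $12\rho^s$.*

*Proof.* For adjacent $u,v$, define
$$
\begin{aligned}
a^+_s(u\to v)&=1-\Pr[u\text{ beats }v\text{ and is In after step }s],\\
a^-_s(u\to v)&=1-\Pr[u\text{ beats }v\text{ and is not Out after step }s].
\end{aligned}
$$
Both numbers lie in $[1/2,1]$. The two events depend only on the edge $uv$ and the edges on $u$'s side of it. By independence,
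$$
\Pr[v\text{ is Undecided after step }s+1]=\prod_{u\in\Gamma(v)}a_s^+(u\to v)-\prod_{u\in\Gamma(v)}a_s^-(u\to v),\tag{1}
$$
and
$$a^{\pm}_{s+1}(u\to v)=1-\frac12\prod_{x\in\Gamma(u)\setminus\{v\}}a_s^{\mp}(x\to u).$$
After padding with ones, the recursion applies the map $F(a_1,a_2,a_3)=1-a_1a_2a_3/2$ on $[1/2,1]^3$. We show that $F$ contracts in the coordinate
$$\phi(a)=\int_{1/2}^a\frac{dx}{x\sqrt{1-x}}.$$
Note that $\phi'\ge1$ and $\phi(1)<3$.

Let $a=(a_1a_2a_3)^{1/3}$. In the interior of the cube, the gradient of $\phi(F)$ with respect to $(\phi(a_1),\phi(a_2),\phi(a_3))$ has $\ell_1$ norm
$$
\frac{\sqrt{1-F}}{F}\sum_{i=1}^3\sqrt{1-a_i}\ \le\ \frac{3\sqrt{(1-F)(1-a)}}{F}=\sqrt{\frac{18a^3(1-a)}{(2-a^3)^2}},
$$
by Cauchy–Schwarz and AM–GM.

We claim that $(2-a^3)^2\ge\frac{75}{4}a^3(1-a)$. Both cases below use $1-a^3\ge3a(1-a)$.

- If $a\le4/5$, then $(2-a^3)^2\ge4(1-a^3)\ge12a(1-a)\ge\frac{75}4a^3(1-a)$.
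- If $a\ge4/5$, then $(2-a^3)^2\ge\big(a^3+6a(1-a)\big)^2\ge24a^4(1-a)\ge\frac{75}4a^3(1-a)$.

So the gradient has norm at most $\rho$. By continuity, $F$ is $\rho$-Lipschitz on the closed cube for the maximum norm in these coordinates. Induction gives $|\phi(a_s^+)-\phi(a_s^-)|\le3\rho^s$ on every directed edge, and hence $|a_s^+-a_s^-|\le3\rho^s$. The products in (1) have at most four factors, which proves the lemma. ∎

Part 1 of Theorem 3.1 follows from Lemmas 3.2–3.4. For part 2, take the least $t$ with $12\rho^{t-1}\le\varepsilon$ and apply Lemmas 3.2, 3.3 and 3.5.

## 4 Lower Bounds for All Strategy Algorithms

Throughout this section outputs are private, and we fix an arbitrary algorithm that is $\varepsilon$-resilient on $\mathcal T(n,\Delta)$. This class is closed under taking subtrees.

**Theorem 4.1.** *There is an absolute constant $\varepsilon_0>0$ with the following property. If $0\le\varepsilon\le\varepsilon_0$ and the algorithm runs in $R$ rounds, then*

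1. *$R=\Omega(\min\{\log n,\ \log^* n+\log(1/\varepsilon)\})$ for $\Delta\ge2$;*
2. *$R=\Omega(\log n)$ for $\Delta\ge5$.*

These bounds match Theorem 3.1. We first derive a recursion that the winning probabilities must obey. We then apply it to paths (Theorem 4.6) and to trees of degree five (Theorem 4.9).

### 4.1 Payoff Equivalence

Call a deviation *prudent* if it gives utility $-\infty$ with probability zero. Its expected utility equals its winning probability. Since the honest expected utility is at most $w_T(v)$,
$$\text{every prudent deviation of $v$ on $T$ wins with probability at most }w_T(v)+\varepsilon.\tag{2}$$

For adjacent nodes $u,v$ of $T$, let $T[u\to v]$ be the subtree formed by $v$ and the component of $T-v$ that contains $u$. Node $v$ is a leaf of this subtree, and every other node has the same input as in $T$. Put
$$a(u\to v)=w_{T[u\to v]}(v).$$

**Lemma 4.2 (Factorization).** *If $v$ has degree $d\ge1$ in $T\in\mathcal T(n,\Delta)$, then*
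$$\Big|\,w_T(v)-\prod_{u\in\Gamma(v)}a(u\to v)\Big|\le d\varepsilon .$$

*Proof.* Let $u_1,\dots,u_d$ be the neighbors of $v$. Write $T_i=T[u_i\to v]$, $B_i=T_i-v$ and $a_i=a(u_i\to v)$.

*Lower bound on $w_T(v)$.* Let $v$ run $d$ independent copies of its program. Copy $i$ receives the input that $v$ has in $T_i$ and talks only to $u_i$. When a copy outputs, $v$ records the value and falls silent on that edge. Once all copies have output, $v$ outputs $1$ if all the values are $1$, and $\bot$ otherwise.

Because outputs are private, this produces independent honest executions on $T_1,\dots,T_d$. By Safety on these trees, the deviation is prudent. It wins exactly when all the copies win. Hence (2) gives $w_T(v)\ge\prod_i a_i-\varepsilon$.

*Upper bound on $w_T(v)$.* Everything that happens in $B_i$ is determined by the random tapes $\omega_i$ of its nodes and the messages from $v$ to $u_i$. A *transcript* $\tau$ lists the messages in both directions on the edge $vu_i$ during some initial rounds. Let $\Omega_i(\tau)$ be the set of $\omega_i$ for which $u_i$ sends its part of $\tau$ when $v$ sends its part. There are countably many transcripts, so we may ignore those with $\Pr[\Omega_i(\tau)]=0$.

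Consider the experiment in which $\omega_i$ is conditioned on $\Omega_i(\tau)$, and $v$ sends its part of $\tau$ and then stays silent. Call $\tau$ *safe* if $u_i$ outputs $1$ with probability zero in this experiment. For safe $\tau$, let $r_i(\tau)$ be the probability that all nodes of $B_i$ output and $u_i$ outputs $0$. For unsafe $\tau$, let $r_i(\tau)=0$.

A *plan* assigns to each transcript either the next message of $v$ or the instruction to stop. Its reward is $r_i$ at the transcript where it stops, or $0$ if it never stops. Let $V_i(\tau)$ be the supremum of the expected reward over all plans, starting from $\tau$. For every message $x$,
$$V_i(\tau)\ge r_i(\tau),\qquad V_i(\tau)\ge\mathbb E\big[V_i(\tau')\mid\tau,\ v\text{ sends }x\big],\tag{3}$$
where $\tau'$ is the transcript one round later. The first inequality holds because a plan can stop. The second holds because it can send $x$ and then follow a nearly optimal plan for each reply.

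On $T_i$, node $v$ can follow any plan and, on stopping, output $1$ if the transcript is safe and $\bot$ otherwise. This deviation is prudent, and its winning probability is the expected reward. By (2),
$$V_i(\emptyset)\le\min\{1,a_i+\varepsilon\}.\tag{4}$$

Now consider the honest execution on $T$. Let $\tau_i^s$ be the transcript on $vu_i$ after $s$ rounds. Let $\mathcal F_s$ be generated by these $d$ transcripts and the tape of $v$. For a fixed tape of $v$, the set of $(\omega_1,\dots,\omega_d)$ that produce given transcripts is either empty or equal to $\prod_i\Omega_i(\tau_i^s)$. So, given $\mathcal F_s$, the $\omega_i$ are independent and each is conditioned only on $\Omega_i(\tau_i^s)$. The next messages of $v$ are determined by $\mathcal F_s$. By (3),
$$M_s=\prod_{i=1}^dV_i(\tau_i^s)$$
is a supermartingale with values in $[0,1]$.

Let $\sigma$ be the round in which $v$ outputs. If $v$ outputs $1$, then by Safety every $\tau_i^\sigma$ is almost surely safe. In that case the probability that $v$ wins, given $\mathcal F_\sigma$, is $\prod_i r_i(\tau_i^\sigma)\le M_\sigma$. Optional stopping and (4) give
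$$w_T(v)\le\mathbb E[M_\sigma\mathbf 1_{\sigma<\infty}]\le M_0\le\prod_i a_i+d\varepsilon.\qquad∎$$

For distinct identifiers $u,v$, let $p(u,v)$ be the probability that $u$ wins on the instance consisting of the single edge $uv$.

**Lemma 4.3 (Recursion).** *We have $1-\varepsilon\le p(u,v)+p(v,u)\le1$. Moreover, for adjacent $u,v$ in $T\in\mathcal T(n,\Delta)$,*
$$\Big|\,a(u\to v)-\Big(1-p(u,v)\prod_{x\in\Gamma(u)\setminus\{v\}}a(x\to u)\Big)\Big|\le(\deg u+1)\,\varepsilon.$$

*Proof.* Let $S$ be any tree of the class in which $v$ is a leaf with neighbor $u$. At most one of $u,v$ wins, and exactly one wins whenever the output is an MIS. Hence
$$1-\varepsilon\le w_S(u)+w_S(v)\le1.$$
Taking $S$ to be a single edge gives the first claim. For the second, take $S=T[u\to v]$ and apply Lemma 4.2 to $u$ in $S$. The subtrees involved are the single edge $uv$ and the trees $T[x\to u]$ for $x\ne v$. ∎

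**Theorem 4.4 (Payoff equivalence).** *Suppose $\varepsilon=0$, and let $T\in\mathcal T(n,\Delta)$. Independently for each edge $uv$, let $u$ beat $v$ with probability $p(u,v)$, and let $K$ be the kernel. Then every node $v$ joins the MIS with probability exactly $\Pr[v\in K]$.*

*Proof.* Let $b(u\to v)=1-\Pr[u\text{ beats }v\text{ and }u\in K]$. This event depends only on the edges of $T[u\to v]$. Therefore
$$\Pr[v\in K]=\prod_{u\in\Gamma(v)}b(u\to v),\qquad b(u\to v)=1-p(u,v)\prod_{x\in\Gamma(u)\setminus\{v\}}b(x\to u).$$
By Lemma 4.3 and induction on the size of $T[u\to v]$, we get $a=b$. Lemma 4.2 completes the proof. ∎

For example, if a $0$-resilient algorithm treats the two ends of every single edge equally, it must select the center of a star with $d$ leaves with probability exactly $2^{-d}$. Theorem 4.4 concerns individual inclusion probabilities. We make no claim about the joint distribution.

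### 4.2 Paths

**Lemma 4.5 (Locality).** *Suppose the nodes within distance $R$ of $v$ have the same inputs in $T$ and $T'$. Then the probability $q$ that $v$ has not output by round $R$ is the same in both trees, and $|w_T(v)-w_{T'}(v)|\le q+\varepsilon$.*

*Proof.* The first $R$ rounds at $v$ have the same distribution in both trees. Let $z$ be the probability that $v$ outputs $1$ in these rounds. Both winning probabilities lie in $[z-\varepsilon,\,z+q]$. ∎

**Theorem 4.6.** *If $\Delta\ge2$ and the algorithm runs in $R$ rounds, then $3^{-(R+2)}\le10\varepsilon+1/n$.*

*Proof.* The claim is immediate if $\varepsilon>1/3$ or $R+3>n$, so assume neither holds. Put $k=R+1$.

For any two identifiers, one of $p(u,v)$ and $p(v,u)$ is at least $1/3$. Every tournament has a Hamiltonian path. So there are distinct identifiers $x_0,\dots,x_{k+1}$ with $p(x_i,x_{i-1})\ge1/3$ for all $i$.

Let $P$ be the path $x_0\cdots x_k$ and let $P'$ be the path $x_0\cdots x_{k+1}$. Let $a_i$ and $a_i'$ denote $a(x_i\to x_{i-1})$ in $P$ and $P'$, with the convention $a_{k+1}=1$. Put $\delta_i=|a_i-a_i'|$.

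Since $a'_{k+1}=p(x_k,x_{k+1})\le2/3$, we have $\delta_{k+1}\ge1/3$. Lemma 4.3 gives $\delta_i\ge\delta_{i+1}/3-6\varepsilon$ for $1\le i\le k$. Hence
$$|w_P(x_0)-w_{P'}(x_0)|=\delta_1\ge3^{-(k+1)}-9\varepsilon.$$
By Lemma 4.5, the left side is at most $\varepsilon+1/n$. ∎

### 4.3 Trees of Degree Five

With four children per node, the recursion of Lemma 4.3 has an oscillation that survives small errors. An algorithm might try to suppress it by making $p(u,v)$ depend on the identifiers. We handle this by finding a deep tree on which $p$ is nearly constant.

**Lemma 4.7 (Oscillation).** *There are a constant $\eta>0$, intervals $J_1,\dots,J_r$ covering $[0.49,1]$, and numbers $0<l_j<h_j<1$ such that, for every $j$ and every $p\in J_j$,*
$$1-p\,l_j^4\ge h_j+\eta,\qquad 1-p\,h_j^4\le l_j-\eta,\qquad h_j^4-l_j^4\ge\eta.$$

*Proof.* Fix $p\in[0.49,1]$. The decreasing map $f(a)=1-pa^4$ has a unique fixed point $a_*\in(0,1)$. Since $p>125/256$, we have $f(4/5)<4/5$, so $a_*<4/5$. Therefore
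$$|f'(a_*)|=4pa_*^3=\frac{4(1-a_*)}{a_*}>1.$$
For small $s>0$, the points $l=a_*-s$ and $h=a_*+s$ thus satisfy $f(l)>h$ and $f(h)<l$. These inequalities hold with a fixed positive margin for all parameters in an open interval around $p$. Take a finite subcover, and let $\eta$ be the least of the margins and of the numbers $h_j^4-l_j^4$. ∎

Set $\varepsilon_0=\min\{0.02,\ \eta/20\}$.

**Lemma 4.8 (A homogeneous tree).** *Let $\varepsilon\le\varepsilon_0$, $D\ge1$ and $m=4^{D+1}$, and suppose $n>2rmD^r$. Then, for some $j$, the complete $4$-ary tree of depth $D$ can be labeled with distinct identifiers from $[n]$ so that $p(u,v)\in J_j$ whenever $u$ is a child of $v$.*

*Proof.* Call $u$ a *$j$-candidate* of $v$ if $p(u,v)\in J_j$. Let $S_j^0=[n]$, and let $S_j^{s+1}$ consist of the identifiers in $[n]$ with at least $m$ $j$-candidates in $S_j^s$. These sets decrease with $s$.

If some $S_j^D$ is nonempty, label the tree greedily from the root, using $S_j^{D-s}$ at depth $s$. The tree has fewer than $m$ nodes, so an unused candidate is always available.

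Otherwise, for each $v$ and $j$, the largest $s$ with $v\in S_j^s$ lies in $\{0,\dots,D-1\}$. Some set $U$ of at least $n/D^r>2rm$ identifiers agrees on all $r$ of these values. Each $v\in U$ then has fewer than $m$ $j$-candidates in $U$, for every $j$.

On the other hand, $\max\{p(u,v),p(v,u)\}\ge(1-\varepsilon)/2\ge0.49$. So in every pair, one identifier is a candidate of the other. Thus $\binom{|U|}2<rm|U|$, which gives $|U|\le2rm$, a contradiction. ∎

**Theorem 4.9.** *If $\Delta\ge5$, $\varepsilon\le\varepsilon_0$ and $n$ is large, then some tree in $\mathcal T(n,5)$ has a node that, with probability at least $\eta/3$, has not output after $(1-o(1))\log_4n$ rounds.*

*Proof.* Take the largest $D$ allowed by Lemma 4.8, so that $D=(1-o(1))\log_4n$. Let $T$ be the resulting tree, and write $l=l_j$ and $h=h_j$. Let $T'$ be $T$ with its leaves removed.

In either tree, consider a node $u$ with parent $v$. We claim that $a(u\to v)\le l$ if $u$ has even height, and $a(u\to v)\ge h$ if $u$ has odd height. Write $p=p(u,v)\in J_j$. We use induction on the height, together with Lemmas 4.3 and 4.7.

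- If $u$ has even height, it is a leaf or its four children have values at least $h$. Either way, the product in Lemma 4.3 is at least $h^4$. So $a(u\to v)\le1-ph^4+6\varepsilon\le l$.
- If $u$ has odd height, its four children have values at most $l$. So $a(u\to v)\ge1-pl^4-6\varepsilon\ge h$.

The children of the root have heights of opposite parity in $T$ and $T'$. By Lemma 4.2, the root wins with probability at least $h^4-4\varepsilon$ in one tree and at most $l^4+4\varepsilon$ in the other.

Nodes of depth at most $D-2$ have the same inputs in both trees. By Lemma 4.5, the root has not output by round $D-2$ with probability at least $\eta-9\varepsilon\ge\eta/3$. ∎

*Proof of Theorem 4.1.* Part 2 follows from Theorem 4.9. For part 1, Theorem 4.6 gives
$$R\ge\min\{\log_3n,\ \log_3(1/\varepsilon)\}-O(1),$$
so it remains to show that $R=\Omega(\log^* n)$.

We may assume that $n$ is large and $R<n/10$. Run the algorithm for $R$ rounds on an $n$-node cycle. Deleting either of two opposite edges gives two paths. For each node of the cycle, one of these paths gives the same inputs to all nodes within distance $R+1$ of it. Couple the three executions by using the same tapes. If both paths have produced an MIS by round $R$, so has the cycle. This happens with probability at least $1-2(\varepsilon+1/n)\ge0.9$, and Lemma A.2 applies. ∎

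## 5 A Faster Strategy Algorithm using Visible Outputs

With visible outputs, all neighbors see a node join in the same round. They can therefore insist that it hold all of its edges at once, and edges can be contested again if it does not. The algorithm below uses this mechanism from [SP25], including the threat of aborting. We add an early cutoff and an alternative way to award edges.

> **Algorithm 2: Rematch algorithm for node $v$**
>
> Repeat the following iteration $t$ times.
> - **Round 1.** Each edge is awarded to one endpoint, by a rule given below. If some neighbor has output $1$, then output now. Output $0$ if every such neighbor joined in Round 2 of an iteration in which it was awarded its edge to $v$. Otherwise output $\bot$.
> - **Round 2.** Output $1$ if no neighbor has output $1$ and $v$ was awarded all its edges to neighbors that have not yet output.
>
> Then apply the output rule of Round 1 once more. The remaining nodes run the deterministic algorithm of Lemma A.1, as in Algorithm 1.

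**Theorem 5.1.** *Fix a constant $\Delta$. With visible outputs, for every $\varepsilon\in[0,1)$, there is an algorithm that is $\varepsilon$-resilient on all instances of maximum degree at most $\Delta$ and runs in*
$$O\big(\min\{\log\log n,\ \log^* n+\log(1/\varepsilon)\}\big)$$
*rounds. Its honest execution always outputs an MIS, and each node $v$ joins with probability at least $2^{-\deg v}$.*

*Proof.* Call a node *unsettled* if neither it nor a neighbor outputs $1$ during the $t$ iterations of the honest execution. We use whichever of the following rules is faster.

- **Coins.** In each iteration, award every edge by a fresh exchange of bits, as in Algorithm 1. A node is unsettled with probability at most $(1-2^{-\Delta})^t$. This is at most $\varepsilon$ for some $t=O(1+\log(1/\varepsilon))$.
- **Orders.** Use coins in the first iteration. Then use each order of Lemma A.3 for one iteration, awarding every edge to its earlier endpoint. Each node precedes all of its neighbors in some order. So no node is unsettled, and $t=O(\log\log n)$.

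In the honest execution, adjacent nodes never both join during the iterations, no node aborts, and the cleanup completes an MIS. A node that wins all of its first coins joins.

It remains to bound the gain of a deviating node $v$. Each award has the same conditional distribution given the past, whatever $v$ sends. So we may couple the deviating and honest executions to have the same awards. During the iterations, the other nodes then make the same outputs in both, up to and including the first round in which $v$ outputs in either.

Suppose that in the honest execution some neighbor of $v$ joins during the iterations. Let $u$ be a first such neighbor, joining in iteration $i$. To win, the deviating $v$ must output $1$ before $u$ does. There are two cases.

- **It does so in Round 1 of an iteration.** Then $u$ has not yet output, and later outputs $\bot$.
- **It does so in Round 2 of an iteration before $i$.** The honest $v$ did not join then. So some neighbor that had not yet output was awarded their common edge, and this neighbor outputs $\bot$ in the next round.

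Thus a deviation can win only if no neighbor of $v$ joins during the honest iterations. In that event the honest $v$ either wins or is unsettled. The gain is at most the probability of being unsettled, which is at most $\varepsilon$. ∎

## 6 Conclusion and Future Work

Visible outputs change the complexity of MIS for rational agents. Without them, in the model of Section 2, equilibrium on all trees forces the payoffs of a random kernel. Exact equilibria then take $\Theta(\log n)$ rounds even on paths. Allowing a small constant incentive to deviate restores $\Theta(\log^* n)$ on trees of degree at most four, but not on trees of degree five.

Our private-output algorithm is limited to trees, because an oriented odd cycle need not have a kernel. The lower bounds apply to any class of instances that contains the relevant trees. We do not know whether $O(\log^* n)$ rounds suffice, for each constant $\varepsilon>0$, on all graphs of degree at most four. We also do not know whether exact equilibria with visible outputs can achieve $O(\log^* n)$ rounds on all graphs of constant degree.

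## Appendix A. Useful Known Results

**Lemma A.1 ([Lin92]).** *On graphs of constant maximum degree with distinct identifiers from $[n^{O(1)}]$, obedient nodes can compute an MIS deterministically in $O(\log^* n)$ rounds.*

**Lemma A.2 ([Lin92, Nao91]).** *A randomized LOCAL algorithm that computes an MIS of the $n$-node cycle with probability at least $0.9$ needs $\Omega(\log^* n)$ rounds.* The cited bound is for $3$-coloring, which can be obtained from an MIS of a cycle in $O(1)$ rounds.

**Lemma A.3 (Hajnal and Spencer, see [Spe71]).** *For every fixed $\Delta$, there is a family of $O(\log\log N)$ linear orders of $[N]$ with the following property. For every $x\in[N]$ and every set $Y\subseteq[N]\setminus\{x\}$ with $|Y|\le\Delta$, some order of the family places $x$ before all of $Y$.*
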